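\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\BRBP}{\textsc{Best-Relaxed-Blocking-Pair}}

\title{A Potential Function Proof of the Price of Stability\\
in Stable Matching with Friendship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stable matching in a network where two matched players receive the same reward, and each player also enjoys a fraction $\alpha_d$ of the reward of every player at distance $d$, with $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$. Anshelevich, Bhardwaj, and Hoefer proved that the price of stability of this game is at most $\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}$, by tracing the edges of an optimum through a sequence of deviations. We give a short, self-contained proof that needs no such sequence: for a suitable exponent $p$, every matching that maximizes the sum of the $p$-th powers of its rewards is stable and meets the bound. The bound is tight for every choice of the $\alpha_d$. We also recover the algorithmic part of their result, that a stable matching of this quality is reached from the optimum in polynomial time, from a single invariant.
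\end{abstract}

\section{Introduction}

When players choose their own partners, the resulting matching can be worth much less than the one a planner would choose. Even if partners always receive equal rewards, the best stable matching may have only about half of the optimal welfare, because a deviating pair ignores the harm done to the partners it leaves. Players who care about their friends bear part of this harm themselves. The main theorem of Anshelevich, Bhardwaj, and Hoefer~\cite{ABH12} determines how much this improves the best stable matching. The purpose of this paper is to give a simpler proof of that theorem.

\subsection{Stable Matching with Friendship}

\paragraph{Stable Matching}
The players are the nodes of a finite simple graph $G=(V,E)$, not necessarily bipartite, with $m$ edges and rewards $r_e\ge0$. Given a matching $M$, let $R_v$ be the reward of the edge of $M$ at $v$, with $R_v=0$ if $v$ is unmatched. For a vector $\vec\alpha$ with $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$, the \emph{friendship utility} of $v$ is
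\[
U_v=R_v+\sum_{u\ne v}\alpha_{d(u,v)}R_u,
\]
where $d$ is the distance in $G$ and $\alpha_\infty=0$. A \emph{deviation} to an edge $uv\in E\setminus M$ deletes the edges of $M$ at $u$ and $v$ and inserts $uv$. If this strictly increases both $U_u$ and $U_v$, then $uv$ is a \emph{blocking pair}. We call $M$ \emph{stable} if it has none.

\paragraph{Centralized Optimum and the Price of Stability}
Write $w(M)=\sum_{e\in M}r_e$, so that the social welfare $\sum_vR_v$ equals $2w(M)$. Let $M^*$ be a matching that maximizes $w$. The \emph{price of stability} is the ratio of $w(M^*)$ to the largest weight of a stable matching.

\subsection{Our Results}

We prove the following for the model above.

\begin{itemize}
\item A stable matching exists, and the price of stability is at most $\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}$ (Theorem~\ref{thm:pos}). This is Theorem~4 of~\cite{ABH12}. The tight example is given there for $\alpha_2=0$; with one reward adjusted, it works for every $\vec\alpha$.
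\item Started from $M^*$, the algorithm \BRBP\ of~\cite{ABH12} reaches a stable matching of this quality in $O(m^2)$ steps (Theorem~\ref{thm:alg}). This is the algorithmic content of Theorems~3 and~4 of~\cite{ABH12}.
\end{itemize}

The proof in~\cite{ABH12} obtains the first statement from the second. It compares the rewards of deviations across the whole execution, proves termination, defines a sequence of maps from $M^*$ to $E$, and shows that at most two edges ever have the same image. Our proof of Theorem~\ref{thm:pos} has none of these steps. We take a matching that maximizes $\sum_e r_e^p$. Its stability is one convexity inequality, and its welfare bound is one exchange argument integrated over a threshold.

The exponent $p$ is in general irrational, so we do not base the running time on it. Theorem~\ref{thm:alg} has a separate short proof, which also gives the upper bound a second time. The only outside result used in this paper is that $M^*$ can be computed in polynomial time~\cite{Edmonds}.

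\subsection{Related Work}

The theorem also appears in the conference and journal versions~\cite{ABH13,ABH17} of~\cite{ABH12}; our numbering and comparisons refer to~\cite{ABH12}. The model, the notion of a relaxed blocking pair, the algorithm, and the three-edge example all come from that paper. Our Lemma~\ref{lem:inv} isolates, and proves directly, the property of the algorithm that underlies its Lemmas~3 and~5. Similar welfare bounds for approximately stable matchings are due to Anshelevich, Das, and Naamad~\cite{ADN}. Fernandez Abad, Klumper, and Sch\"afer~\cite{FKS} obtain such bounds by inflating the edges of an optimum and computing a stable matching for the new values. Approximate stability lets a player ignore a slightly better unmatched neighbor, so it does not imply stability with friendship.

Obtaining stability by optimization is an established idea. Without friendship, a lexicographically maximum matching is stable (see~\cite{ALMO}), and this is the limit $p\to\infty$ of our construction. Echenique, Root, and Sandomirskiy~\cite{ERS} obtain approximately stable matchings in markets with aligned preferences by maximizing an exponential transform of the utilities.

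Matchings that maximize $\sum_e r_e^p$ were studied by Hassin and Rubinstein~\cite{HR} for a different purpose, robustness against an unknown cardinality bound. Our Lemma~\ref{lem:welfare} is a special case of their theorem. See~\cite{KM} for an extension to independence systems, and~\cite{MSS} for a proof by linear programming duality when $p=2$. We prove the case we need from scratch. What we add to these works is the observation that one exponent gives both exact stability with friendship and the tight welfare bound.

\section{Price of Stability with Friendship Utilities}

We begin by reducing the vector $\vec\alpha$ to one number. Let
\[
c=\frac{\alpha_1+\alpha_2}{1+\alpha_1}\in[0,1],
\qquad\text{so that}\qquad
\frac{2}{1+c}=\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}.
\]

\begin{definition}
An edge $uv$ is a \textbf{relaxed blocking pair} for a matching $M$ if
\begin{equation}\label{eq:relaxed}
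r_{uv}>R_u+cR_v\qquad\text{and}\qquad r_{uv}>R_v+cR_u.
\end{equation}
\end{definition}

Such an edge has $r_{uv}>\max(R_u,R_v)$, so it is not in $M$. If $v$ is unmatched, then \eqref{eq:relaxed} just says $r_{uv}>R_u$, so the definition agrees with the one in~\cite{ABH12}.

\begin{lemma}\label{lem:relaxed}
Every blocking pair is a relaxed blocking pair.
\end{lemma}

\begin{proof}
A deviation to $uv$ changes $U_u$ by
\begin{equation}\label{eq:change}
(1+\alpha_1)r_{uv}-(1+\alpha_1)R_u-(\alpha_1+\alpha_{d(u,z)})R_v,
\end{equation}
where $z$ is the old partner of $v$, and the last term is absent if $v$ was unmatched. Since $d(u,z)\le2$, this is at most $(1+\alpha_1)(r_{uv}-R_u-cR_v)$. The same holds with $u$ and $v$ exchanged.
\end{proof}

\subsection{A Potential Function}

For $p\ge1$, define
\[
\Phi_p(M)=\sum_{e\in M}r_e^{\,p}.
\]
By \eqref{eq:relaxed}, the reward needed to displace two edges of reward $1$ is just above $1+c$. We choose $p$ so that $\Phi_p$ is indifferent at this threshold.

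\begin{lemma}\label{lem:potential}
Suppose $c>0$, and let $p\ge1$ satisfy $(1+c)^p=2$. Then a deviation to a relaxed blocking pair strictly increases $\Phi_p$.
\end{lemma}

\begin{proof}
Let the pair be $uv$, with $a=R_u\ge b=R_v$. The deviation changes $\Phi_p$ by $r_{uv}^p-a^p-b^p$. By \eqref{eq:relaxed} and the convexity of $s\mapsto s^p$,
\[
r_{uv}^p-a^p>(a+cb)^p-a^p\ge(b+cb)^p-b^p=b^p.\qedhere
\]
\end{proof}

\subsection{Tight Bound on the Price of Stability}

Next we bound the welfare lost by maximizing $\Phi_p$ in place of $w$.

\begin{lemma}\label{lem:welfare}
If $p\ge1$ and the matching $M$ maximizes $\Phi_p$, then $w(M^*)\le2^{1-1/p}\,w(M)$.
\end{lemma}

\begin{proof}
This is trivial for $p=1$, so let $p>1$. Put $x_e=r_e^p$ and fix $t>0$. Let $H=\{e\in M:x_e>2t\}$, and let $N$ be the set of edges of $M^*$ that share no node with an edge of $H$. Since $H$ covers $2|H|$ nodes, $|M^*\setminus N|\le2|H|$. Since $H\cup N$ is a matching, the choice of $M$ gives $\sum_{e\in N}x_e\le\sum_{e\in M\setminus H}x_e$. Hence
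\begin{equation}\label{eq:threshold}
\sum_{e\in M^*}\min(x_e,t)\;\le\;2t|H|+\sum_{e\in M\setminus H}x_e\;=\;2\sum_{e\in M}\min(x_e/2,\,t).
\end{equation}
For $\theta=1/p\in(0,1)$ and every $x\ge0$, splitting the integral at $t=x$ gives
\[
\int_0^\infty\min(x,t)\,t^{\theta-2}\,dt=\frac{x^\theta}{\theta}+\frac{x^\theta}{1-\theta}=\frac{x^\theta}{\theta(1-\theta)}.
\]
Multiplying \eqref{eq:threshold} by $\theta(1-\theta)t^{\theta-2}$ and integrating over $t>0$, we obtain
\[
w(M^*)=\sum_{e\in M^*}x_e^\theta\le2\sum_{e\in M}(x_e/2)^\theta=2^{1-1/p}\,w(M).\qedhere
\]
\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:pos}
Every matching game with equal rewards for partners and friendship utilities $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$ has a stable matching $M$ with
\[
w(M^*)\le\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}\,w(M).
\]
For each such $\vec\alpha$, the factor is best possible.
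\end{theorem}

\begin{proof}
Suppose $c>0$. Choose $p$ with $(1+c)^p=2$, and let $M$ maximize $\Phi_p$. By Lemmas~\ref{lem:relaxed} and~\ref{lem:potential}, $M$ is stable. Lemma~\ref{lem:welfare} gives the factor $2^{1-1/p}=2/(1+c)$, as required.

If $c=0$, choose $p\ge1$ so large that $r_e>r_f$ implies $r_e^p>2r_f^p$ for all edges $e,f$. A blocking pair has $r_{uv}>\max(R_u,R_v)$, so its deviation again increases $\Phi_p$. A maximizer of $\Phi_p$ is therefore stable, and Lemma~\ref{lem:welfare} gives a factor of at most $2$.

For tightness, take the path $y,u,v,z$ with $r_{yu}=r_{vz}=1$ and $r_{uv}=1+c+\epsilon$, where $\epsilon>0$. In a matching without $uv$ we have $R_u,R_v\le1$. Since $d(u,z)=d(v,y)=2$, formula~\eqref{eq:change} shows that a deviation to $uv$ raises both $U_u$ and $U_v$ by at least $(1+\alpha_1)\epsilon$. Thus $\{uv\}$ is the only stable matching, and the price of stability is at least $2/(1+c+\epsilon)$. Let $\epsilon\to0$.
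\end{proof}

\section{Convergence from the Optimum}

In this section we show that a stable matching meeting the bound is reached in polynomial time. Of the lemmas above we need only Lemma~\ref{lem:relaxed}.

\subsection{Dynamics of \BRBP}

The algorithm starts with $M=M^*$. While a relaxed blocking pair exists, it performs a deviation to one of largest reward, breaking ties arbitrarily. As in~\cite{ABH12}, a step is a \emph{biswivel} if it deletes two edges, and a \emph{swivel} otherwise. We call an edge of the current matching \emph{original} if it belongs to $M^*$ and has never been deleted.

\begin{lemma}\label{lem:inv}
Throughout the algorithm, if both nodes of a relaxed blocking pair are matched, then both are matched by original edges. In particular, biswivels delete only original edges.
\end{lemma}

\begin{proof}
This holds at the start. Suppose it holds before a step that inserts $uv$, and let $xy$ be a relaxed blocking pair with both nodes matched after the step. A node that is matched after the step has either kept its edge, or is one of $u,v$ and has gained reward. So neither $R_x$ nor $R_y$ has decreased, and $xy$ satisfied \eqref{eq:relaxed} before the step as well. The choice of $uv$ then gives $r_{xy}\le r_{uv}$.

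After the step we have $R_x,R_y<r_{xy}\le r_{uv}=R_u=R_v$, so $x,y\notin\{u,v\}$. Hence $x$ and $y$ have both kept their edges, and these are original by the induction hypothesis.
\end{proof}

\subsection{Running Time and Quality}

\begin{theorem}\label{thm:alg}
In the setting of Theorem~\ref{thm:pos}, let $\nu\le m$ be the largest number of edges in a matching of $G$. Started from $M^*$, \BRBP\ stops after at most $3m\nu/2$ steps, at a stable matching $M$ with $w(M^*)\le\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}\,w(M)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inv}, the biswivels delete disjoint pairs of edges of $M^*$, so there are at most $\nu/2$ of them. Rank the edges $1,\dots,m$ in nondecreasing order of reward. Consider the sum of the ranks in the current matching, plus $m$ times the number of biswivels so far. An inserted edge outranks each edge it displaces, so every step raises this quantity by at least $1$. The quantity lies between $0$ and $m\nu+m\nu/2$, which bounds the number of steps. The final matching $M$ is stable by Lemma~\ref{lem:relaxed}.

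A swivel increases $w$. If a biswivel deletes edges of rewards $a$ and $b$, then adding the two inequalities in \eqref{eq:relaxed} shows that the inserted edge has reward above $\frac{1+c}{2}(a+b)$. The step therefore loses at most $\frac{1-c}{2}(a+b)$. Summing over the disjoint pairs, the total loss is at most $\frac{1-c}{2}w(M^*)$, so $w(M)\ge\frac{1+c}{2}w(M^*)$.
\end{proof}

Each step takes $O(m)$ arithmetic operations on the input numbers. For rational input, the whole procedure, including the computation of $M^*$, thus runs in polynomial time. When $\alpha_1=\alpha_2$, formula~\eqref{eq:change} shows that blocking pairs and relaxed blocking pairs coincide. In that case Theorem~\ref{thm:alg} applies to ordinary best blocking pair dynamics from $M^*$, which is Corollary~1 of~\cite{ABH12}.

\end{document}
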